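# An Orbit Error Bound for Uniformly Lipschitzian Asymptotic Pseudocontractions, with Strong Convergence Theorems for Pseudomonotone Variational Inequalities and Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yin and Pitea approximate a common solution of a pseudomonotone variational inequality and of the fixed point problem for a uniformly $L$-Lipschitzian asymptotically pseudocontractive operator $T$ in Hilbert space. They impose two conditions on the speed at which the constants $\tau_n$ of $T$ tend to $1$. Keeping their hypotheses on the operators, we show that either condition alone suffices, and we replace both by an averaged bound with a sharp constant. We then prove the error bound $\operatorname{dist}(x,Fix(T))\le K\sup_n\|T^nx-x\|$, where $K$ depends only on $L$. It yields a method that converges strongly to the same solution with no condition on the speed of $\tau_n\to1$ and no knowledge of it, provided a modulus of regularity of the two solution sets is given. Without such a modulus, the method finds a fixed point and a solution of the variational inequality, both of which tend to the common solution as a penalty parameter tends to zero.

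*2020 Mathematics Subject Classification.* 47H10; 47J25; 47J20.

*Keywords.* Asymptotically pseudocontractive operator, error bound, pseudomonotone variational inequality, strong convergence.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. For an operator $\varphi$, we write $Sol(C,\varphi)$ for the set of $x\in C$ such that
$$\langle\varphi(x),p-x\rangle\ge0,\quad\forall p\in C.\tag{1}$$
We look for a solution of (1) that is also a fixed point of an operator $T:C\to C$.

Goebel and Kirk [7] introduced asymptotically nonexpansive operators, and Schu [15] the larger class of asymptotically pseudocontractive ones. Both definitions involve constants $\tau_n\to1$, and the usual convergence theorems need more information about them. They assume that $\tau_n-1$ is summable, compare it with the step sizes [3, 14, 16], or insert $\tau_n$ into the iteration [10]. Summability was removed for completely continuous asymptotically nonexpansive operators in [5]. For asymptotic pseudocontractions see [19, 21], and for weaker hypotheses on $\varphi$ see [17, 18].

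The work closest to ours is that of Yin and Pitea [20]. They treat a Lipschitz pseudomonotone $\varphi$ satisfying a weak closedness condition, and a uniformly Lipschitzian asymptotically pseudocontractive $T$. Their Theorem 3.4 asserts strong convergence of a viscosity method with parameters $\lambda_n$ when
$$\sum_n(\tau_n-1)<\infty\qquad\text{and}\qquad\frac{\tau_n-1}{\lambda_n}\to0.\tag{2}$$

Our aim is first to weaken (2) and then to dispense with it, under the same hypotheses on the operators.

* Theorem 3.4 proves convergence of the algorithm of [20] under an averaged condition implied by either half of (2). Example 3.5 shows that the constant in this condition cannot be increased.
* Theorem 3.10, the central result, states that a uniformly $L$-Lipschitzian asymptotic pseudocontraction has a fixed point within distance $K(L)\sup_n\|T^nx-x\|$ of every point $x$ with bounded orbit. The set $C$ may be unbounded, $L$ is arbitrary, and no asymptotic regularity is assumed.
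* Theorem 3.13 uses this bound to remove (2) altogether when a modulus of regularity of $Fix(T)$ and $Sol(C,\varphi)$ is given. One is available, for instance, if $T$ maps $Sol(C,\varphi)$ into itself or if $\varphi=0$. Without a modulus we obtain only the penalized version in Corollary 3.14.

For asymptotically nonexpansive operators the orbit bound is classical, and for $L<\sqrt2$ it follows from Lifshitz's argument [13]. Those proofs use asymptotic centers and give nothing for large $L$. Our proof instead compares the approximate fixed points of $T^m$, $T^n$ and $T^{m+n}$. We know of no earlier bound of this kind for asymptotic pseudocontractions. The constant $K(L)$ is very large, and we make no claim of practical efficiency.

## 2. Preliminaries

The metric projection onto $C$ is denoted by $proj_C$, and weak convergence by $\rightharpoonup$. An operator $S:C\to C$ is *pseudocontractive* if $I-S$ is monotone. An operator $T:C\to C$ is *uniformly $L$-Lipschitzian* if every $T^n$ is $L$-Lipschitz. It is *asymptotically pseudocontractive* if
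$$\langle T^nx-T^ny,x-y\rangle\le\tau_n\|x-y\|^2,\quad\forall x,y\in C,\ n\ge1,\tag{3}$$
where $1\le\tau_n\to1$.

If $S$ is Lipschitz and pseudocontractive, then for $y\in C$ and $t>0$ there is $z\in C$ with
$$z+t(z-Sz)=y.\tag{4}$$
Indeed, $z\mapsto(1-h)z+h(y+tSz)/(1+t)$ is a contraction of $C$ for small $h>0$.

**Lemma 2.1 ([21]).** *If $T$ is uniformly $L$-Lipschitzian and asymptotically pseudocontractive, then $Fix(T)$ is closed and convex, and $I-T$ is demiclosed at zero.*

*Proof.* We recall the argument to make clear that $C$ need not be bounded. Assume $L\ge1$. Let $x_k\rightharpoonup x$, $x_k-Tx_k\to0$ and $\|x_k-x\|\le R$. For each $n$ we have $x_k-T^nx_k\to0$. Hence $e_n=x-T^nx$ has norm at most $2LR$, and (3) gives
$$\langle w-T^nw,x-w\rangle\le(\tau_n-1)(R+\|w-x\|)^2,\quad\forall w\in C.$$
The same estimates hold if $x$ lies on a segment of length $R$ between fixed points. Taking $w=x-e_n/(4L)$ yields $\|e_n\|^2/(8L)\le4R^2(\tau_n-1)$. Thus $T^nx\to x$, and $Tx=x$ by continuity. □

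The operator $\varphi:H\to H$ is always assumed to satisfy the following conditions.

* It is pseudomonotone: $\langle\varphi(x),y-x\rangle\ge0$ implies $\langle\varphi(y),y-x\rangle\ge0$.
* It is continuous on $H$ and $L_1$-Lipschitz on $C$.
* If $C\ni x_k\rightharpoonup x$ and $\liminf_k\|\varphi(x_k)\|=0$, then $\varphi(x)=0$.

These are the hypotheses of [20], where continuity on $H$ is used in passing from (46) to (47). By [4], $Sol(C,\varphi)$ is the set of $x\in C$ with $\langle\varphi(p),p-x\rangle\ge0$ for all $p\in C$. In particular it is closed and convex.

Fix $\nu,\kappa,\varpi\in(0,1)$ and $\varsigma\in(0,2)$. For $x\in C$, let $t$ be the first of the numbers $\nu,\nu\kappa,\nu\kappa^2,\dots$ for which $u=proj_C[x-t\varphi(x)]$ satisfies
$$t\|\varphi(u)-\varphi(x)\|\le\varpi\|u-x\|.$$
Then $t\ge\min\{\nu,\kappa\varpi/L_1\}$. If $u=x$, put $Ux=x$ and $g(x)=0$. Otherwise put
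$$\hat u=u-x-t\varphi(u),\qquad g(x)=\frac{(1-\varpi)\|u-x\|^2}{\|\hat u\|},\qquad Ux=proj_C\Big[x+\varsigma g(x)\frac{\hat u}{\|\hat u\|}\Big].$$

**Lemma 2.2 (cf. [20]).** *Let $p\in Sol(C,\varphi)$. Then $U$ is well defined, $\|Ux-x\|\le2g(x)$, and*
$$\|Ux-p\|^2\le\|x-p\|^2-\varsigma(2-\varsigma)g(x)^2.$$
*Moreover, if $x_k\rightharpoonup x$ and $g(x_k)\to0$, then $x\in Sol(C,\varphi)$.*

*Proof.* The numbers $\langle\varphi(x),x-p\rangle$, $\langle\varphi(u),u-p\rangle$ and $\langle x-t\varphi(x)-u,u-p\rangle$ are nonnegative. Therefore
$$\langle\hat u,x-p\rangle\le-\|u-x\|^2+t\langle\varphi(x)-\varphi(u),x-u\rangle\le-(1-\varpi)\|u-x\|^2.$$
So $\hat u\neq0$ when $u\ne x$, and both estimates follow from the nonexpansiveness of $proj_C$.

If $x_k\rightharpoonup x$ and $g(x_k)\to0$, then $\hat u_k$ is bounded, so $u_k-x_k\to0$. For $w\in C$, the projection inequality gives $\delta_k:=\max\{0,\langle\varphi(x_k),x_k-w\rangle\}\to0$. If $\liminf\|\varphi(x_k)\|=0$, then $\varphi(x)=0$. Otherwise $w_k=w+\delta_k\varphi(x_k)/\|\varphi(x_k)\|^2$ tends to $w$ and satisfies $\langle\varphi(x_k),w_k-x_k\rangle\ge0$. Hence $\langle\varphi(w_k),w_k-x_k\rangle\ge0$, and in the limit $\langle\varphi(w),w-x\rangle\ge0$. □

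**Lemma 2.3 (cf. [9, 20]).** *Let $S=T^n$ be $L_2$-Lipschitz and satisfy (3) with $1\le\tau=\tau_n\le3/2$. Let $0<\gamma\le\eta\le1/(2+\sqrt{4+L_2^2})$. For $y\in C$ put $\hat v=(1-\eta)y+\eta Sy$ and $v=(1-\gamma)y+\gamma S\hat v$. Then $\|v-y\|\le\|y-Sy\|$ and, for $p\in Fix(T)$,*
$$\|v-p\|^2\le\big[1+2\gamma(\tau-1)(1+\eta(2\tau-1))\big]\|y-p\|^2-\gamma^3\|y-Sy\|^2.$$

*Proof.* The first claim follows from $\gamma(1+L_2\eta)\le1$. By (3) and the identity for the squared norm of a convex combination,
$$\begin{aligned}
\|v-p\|^2&=(1-\gamma)\|y-p\|^2+\gamma\|S\hat v-p\|^2-\gamma(1-\gamma)\|y-S\hat v\|^2,\\
\|S\hat v-p\|^2&\le(2\tau-1)\|\hat v-p\|^2+\|\hat v-S\hat v\|^2,\\
\|\hat v-p\|^2&\le(1+2\eta(\tau-1))\|y-p\|^2+\eta^2\|y-Sy\|^2,\\
\|\hat v-S\hat v\|^2&\le(1-\eta)\|y-S\hat v\|^2-\eta(1-\eta-L_2^2\eta^2)\|y-Sy\|^2.
\end{aligned}$$
Combine these, using $\gamma\le\eta$ and $1-2\tau\eta-L_2^2\eta^2\ge(4-2\tau)\eta\ge\eta$. □

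## 3. Main results

Let $\varphi$ and $U$ be as in Section 2. Let $T:C\to C$ be uniformly $L_2$-Lipschitzian and asymptotically pseudocontractive, and put $L=\max\{1,L_2\}$. Assume that $\Gamma=Fix(T)\cap Sol(C,\varphi)$ is nonempty. Let $f:C\to H$ be a $\theta$-contraction and $A$ a bounded linear operator with $\langle Ax,x\rangle\ge\hat\mu\|x\|^2$. Conditions (C1) and (C2) below are always in force. The other two are used only where stated.

(C1): $0<a_0\le\gamma_n\le\eta_n\le1/(2+\sqrt{4+L_2^2})$.

(C2): $\sigma>0$ and $\mu:=\hat\mu-\sigma\theta>0$.

(C3): $\lambda_n\to0$ and $\sum_n\lambda_n=\infty$.

(C4\*): there are $\rho\in[0,\mu)$ and $b_0\ge0$ such that, for all sufficiently large $m$ and all $n\ge m$,
$$\sum_{i=m}^n\gamma_i(1+\eta_i)(\tau_i-1)\le b_0+\rho\sum_{i=m}^n\lambda_i.$$

The operator $G=A-\sigma f$ is $\mu$-strongly monotone and $\ell$-Lipschitz, where $\ell=\|A\|+\sigma\theta$. Hence exactly one $q\in\Gamma$ satisfies $\langle Gq,p-q\rangle\ge0$ for all $p\in\Gamma$. Equivalently, $q=proj_\Gamma(I-A+\sigma f)q$. We begin with the method of [20].

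**Algorithm 3.1.** *Given $x_1\in C$ and $\{\lambda_n\}\subset(0,1)$, repeat for $n=1,2,\dots$*

*Step 1.* $y_n=Ux_n$.

*Step 2.* $v_n=(1-\gamma_n)y_n+\gamma_nT^n\big((1-\eta_n)y_n+\eta_nT^ny_n\big)$.

*Step 3.* $x_{n+1}=proj_C[\lambda_n\sigma f(x_n)+(I-\lambda_nA)v_n]$.

**Remark 3.2.** Condition (C4\*) holds if $\sum(\tau_n-1)<\infty$. It also holds if $\limsup\gamma_n(1+\eta_n)(\tau_n-1)/\lambda_n<\mu$. Thus either half of (2) implies it. A related balance condition for asymptotically nonexpansive operators appears in [16].

We record a one-step estimate. Put $s_n=\|x_n-q\|^2$, $c_0=\frac14\min\{\varsigma(2-\varsigma),a_0^3\}$ and, for $n\geq 1$,
$$D_n=g(x_n)^2+\|y_n-T^ny_n\|^2,\qquad c_n=\gamma_n(\tau_n-1)(1+\eta_n(2\tau_n-1)).$$
For large $n$, Lemmas 2.2 and 2.3 give
$$\|v_n-q\|^2\le(1+2c_n)s_n-4c_0D_n.$$

Let $0<\beta<\mu$ and $\lambda_n\le2\beta/\|A\|^2$. Then $\|I-\lambda_nA\|^2\le1-2\lambda_n(\hat\mu-\beta)$. So $k_2=1-\lambda_n(\hat\mu-\beta)$ is at least $1/2$ and bounds $\|I-\lambda_nA\|$. Put $k_1=\lambda_n\sigma\theta$ and $\alpha_n=\exp(c_n-(\mu-\beta)\lambda_n)$. The vector $X=\lambda_n\sigma(f(x_n)-f(q))+(I-\lambda_nA)(v_n-q)$ satisfies
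$$\|X\|^2\le(k_1+k_2)(k_1s_n+k_2\|v_n-q\|^2)\le\alpha_n^2s_n-c_0D_n.$$
Since $x_{n+1}=proj_C[q+X-\lambda_nGq]$ and $proj_C$ is firmly nonexpansive,
$$\|x_{n+1}-q\|\le\alpha_n\|x_n-q\|+\lambda_n\|Gq\|,\tag{5}$$
$$s_{n+1}\le\alpha_n^2s_n-c_0D_n+2\lambda_n\langle Gq,q-x_{n+1}\rangle.\tag{6}$$

**Proposition 3.3.** *Fix $\rho\in[0,\mu)$, $b_0\ge0$ and $\varepsilon>0$. There is $\lambda^*>0$ such that $\limsup s_n\le\varepsilon$ whenever $\sum\lambda_n=\infty$, $\limsup\lambda_n<\lambda^*$, and (C4\*) holds with these $\rho$ and $b_0$.*

*Proof.* Take $\beta=(\mu-\rho)/3$ and require $\lambda^*\le\min\{2\beta/\|A\|^2,1/\beta\}$. All indices below are large. Since $\tau_n\to1$, condition (C4\*) gives $\sum_{i=m}^nc_i\le2b_0+(\rho+\beta)\sum_{i=m}^n\lambda_i$. Thus
$$\prod_{i=m}^n\alpha_i\le\exp\Big(2b_0-\beta\sum_{i=m}^n\lambda_i\Big),\qquad\sum_{k=m}^n\lambda_k\exp\Big(-\beta\sum_{i=k+1}^n\lambda_i\Big)\le\frac2\beta.\tag{7}$$
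The second inequality follows by telescoping, because $\beta\lambda_k\le2(1-e^{-\beta\lambda_k})$. By (5) and (7), eventually $\|x_n-q\|\le R:=1+2e^{2b_0}\|Gq\|/\beta$.

The constants $B_1,B_2,B_3$ below do not depend on $\{\lambda_n\}$. We have $D_n\le B_1$ and $\|x_{n+1}-y_n\|\le B_1\lambda_n+\sqrt{D_n}$. Also $\|x_{n+1}-y_{n+1}\|\le2\sqrt{D_{n+1}}$ and
$$\|x_{n+1}-Tx_{n+1}\|\le\|x_{n+1}-T^{n+1}x_{n+1}\|+L\|T^nx_{n+1}-x_{n+1}\|.$$
Compare the first term with the residual at $y_{n+1}$ and the second with the residual at $y_n$. Writing $E(x)=g(x)^2+\|x-Tx\|^2$, we obtain
$$E(x_{n+1})\le B_2(D_n+D_{n+1}+\lambda_n^2).$$
Two consecutive indices are needed here. They are also needed in (41) of [20], although (38) there controls only one of them.

Given $\varepsilon'>0$, there is $B_3$ such that $\langle Gq,q-x\rangle\le\varepsilon'+B_3E(x)$ for all $x\in C$ with $\|x-q\|\le R$. Otherwise some bounded sequence would satisfy $E\to0$ and $\langle Gq,q-\cdot\rangle>\varepsilon'$. Its weak cluster points lie in $\Gamma$ by Lemmas 2.1 and 2.2, which contradicts the definition of $q$.

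Put $B=2B_2B_3$ and $t_n=s_n-B\lambda_{n-1}D_n$. Require $3B\lambda^*\le c_0$ and $B(\lambda^*)^2\le\varepsilon'$. Since eventually $\alpha_n^2\le2$, inequality (6) gives
$$t_{n+1}\le\alpha_n^2t_n+(2B\lambda_{n-1}+B\lambda_n-c_0)D_n+3\varepsilon'\lambda_n\le\alpha_n^2t_n+3\varepsilon'\lambda_n.$$
By (7), $\limsup s_n\le6e^{4b_0}\varepsilon'/\beta+BB_1\lambda^*$. Choose first $\varepsilon'$ and then $\lambda^*$ small. □

**Theorem 3.4.** *Under (C3) and (C4\*), the sequence generated by Algorithm 3.1 converges strongly to $q$.*

*Proof.* Proposition 3.3 applies for every $\varepsilon>0$. □

**Example 3.5.** Take $A=I$ and $f=0$, so that $\mu=1$. For each $\rho>1$ we construct data that satisfy all other hypotheses and the inequality in (C4\*), but give unbounded iterates.

Let $C=H=\bigoplus_{N\ge N_0}\mathbb R^2$, and let $\varphi=\operatorname{diag}(0,1)$ on each block. Then $U=\operatorname{diag}(1,1-\beta)$, where $\beta=\varsigma(1-\varpi)t/(2-t)\in(0,1/2)$ and $t$ is the first $\nu\kappa^i\le\varpi$. Choose $\varepsilon\in(0,1/4)$ with $(1+\varepsilon)/(1-4\varepsilon)<\rho$, and set
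$$\gamma_n=\eta_n=\gamma=\frac{\beta\varepsilon}2,\qquad\lambda_n=\frac1{\log(n+2)},\qquad b_N=\frac{\lambda_N}{\gamma(1-4\varepsilon)}.$$
Take $N_0$ with $b_{N_0}\le1/2$. On block $N$ write $b=b_N$, $a=\sqrt{b/(1+b)}$ and $r=e^{-\varepsilon b/(2N)}$, and define
$$P(X,Y)=(1+b)(X-aY)(1,a),\qquad T=rP.$$
Then $P^2=P$, $\|P\|\le2$ and $\langle Px,x\rangle\le(1+b)\|x\|^2$. Moreover, $r^n(1+b)\le1$ for $n\ge2N/\varepsilon$. Thus $L_2=2$ and $\tau_n=1+b_{\lceil\varepsilon n/2\rceil}$ are admissible, $\Gamma=\{0\}$, and $\lim\gamma(1+\gamma)(\tau_n-1)/\lambda_n<\rho$.

Write block $N$ of $x_n$ as $X_n(1,aZ_n)$, starting from $X_1=1/N$ and $Z_1=0$. With $\chi_n=r^n(1-\gamma+\gamma r^n)(1+b-b(1-\beta)Z_n)$, the algorithm reads
$$X_{n+1}=(1-\lambda_n)(1-\gamma+\gamma\chi_n)X_n,\qquad Z_{n+1}=\frac{(1-\gamma)(1-\beta)Z_n+\gamma\chi_n}{1-\gamma+\gamma\chi_n}.$$
If $n\le N$ and $0\le Z_n\le\varepsilon$, then $1+(1-3\varepsilon)b\le\chi_n\le2$, and so $0\le Z_{n+1}\le\varepsilon$. Consequently
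$$\log X_{N+1}\ge\Big(\frac{\varepsilon}{1-4\varepsilon}+o(1)\Big)\frac N{\log N}\to\infty.$$

We now turn to the error bound. In the next four lemmas, $\mathcal S$ is a commutative semigroup of $L$-Lipschitz pseudocontractions of $C$, where $L\ge1$. Put $d_S(x)=\|x-Sx\|$. For $S,V\in\mathcal S$, commutativity gives
$$d_S(Vx)\le Ld_S(x),\qquad\|S^kx-x\|\le kLd_S(x).\tag{8}$$
Part (ii) of the first lemma adapts the averaging argument of nonlinear ergodic theory [1].

**Lemma 3.6.** *Let $S\in\mathcal S$ and $\delta,\zeta>0$.*

*(i) Suppose $d_S(a),d_S(b)\le\delta$, $\|a-b\|\le R$ and $\zeta\le R$. Then every $y\in[a,b]$ lies within $\zeta$ of some $z\in C$ with $d_S(z)\le2\delta R/\zeta$.*

*(ii) Suppose $d_S(x)\le\delta$ and $\|S^kx-x\|\le\zeta$ for $1\le k\le M$. Then $x$ lies within $2\zeta$ of some $z\in C$ with $d_S(z)\le L^2\delta^2/\zeta+3\zeta/M$.*

*Proof.* Suppose first that $y\in C$ and $e>0$ satisfy
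$$\langle w-Sw,y-w\rangle\le e\max\{\zeta,\|w-y\|\},\quad\forall w\in C.\tag{9}$$
Take $z$ from (4) with $t=\zeta/e$, and put $w=z$. Then $\|y-z\|^2\le\zeta\max\{\zeta,\|y-z\|\}$. Hence $\|y-z\|\le\zeta$ and $d_S(z)\le e$.

(i) Monotonicity gives $\langle w-Sw,a-w\rangle\le\delta(R+\|w-y\|)$, and likewise for $b$. So (9) holds with $e=2\delta R/\zeta$.

(ii) Let $p_k=S^kx$ and $y=M^{-1}\sum_{k=0}^{M-1}p_k$, so that $\|y-x\|\le\zeta$. By monotonicity,
$$2\langle w-Sw,p_k-w\rangle\le2\langle p_k-p_{k+1},p_k-w\rangle\le\|p_k-w\|^2-\|p_{k+1}-w\|^2+L^2\delta^2.$$
Averaging over $k$ gives
$$\langle w-Sw,y-w\rangle\le\frac{L^2\delta^2}2+\frac\zeta M\Big(\frac{3\zeta}2+\|y-w\|\Big).$$
So (9) holds with $e=L^2\delta^2/\zeta+3\zeta/M$. □

The next lemma combines Ishikawa's step [9] with a descent of Gilbert's type [6], while keeping track of a second residual.

**Lemma 3.7.** *There is $Q=Q(L)$ with the following property. Let $S,V\in\mathcal S$, $\xi\in(0,1]$, $R,\delta>0$ and $a,b\in C$. Suppose*
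$$\|a-b\|\le R,\qquad d_S(b)\le\delta,\qquad\max_{k\le M}\|V^ka-a\|\le\xi^2R/Q.$$
*Then some $w\in C$ satisfies $\|w-a\|\le R$, $d_S(w)\le\exp(Q\xi^{-5})\delta$ and*
$$\langle a-w,b-w\rangle\le\xi R^2,\qquad\max_{k\le M}\|V^kw-w\|\le\xi R.\tag{10}$$

*Proof.* Rescale so that $R=1$, require $Q\ge48L$, and put $e=\xi^2/(32L)$. Suppose that $\|w-a\|\le1$, that $d_S(w)\le\Delta$ with $\Delta\ge\delta$, and that (10) fails. We first find $p\in C$ with
$$\|p-w\|\le7L,\qquad\langle a-w,p-w\rangle\ge e,\qquad d_S(p)\le192L^5\xi^{-2}\Delta.\tag{11}$$

If the first inequality in (10) fails, take $p=b$. Otherwise there is $W=V^k$, $k\le M$, such that $u=w-Ww$ satisfies $\xi<\|u\|\le3L$. Put $h=1/(4L)$ and $v=w-hu$. Then $\|(v-Wv)-u\|\le\|u\|/2$, $\|v-a\|\le2$ and $\|w-Wv\|\le6L$. Monotonicity of $I-W$ yields
$$\begin{aligned}
\langle w-Wv,w-a\rangle&=h\langle u,w-a\rangle+\langle v-Wv,v-a\rangle+h\langle v-Wv,u\rangle\\
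&\ge-3\|a-Wa\|+h\xi^2/2\ge2e.
\end{aligned}$$
Apply Lemma 3.6(i) to $v\in[w,Ww]$ with $\zeta=e/L$. It gives $v'$ with $\|v'-v\|\le e/L$ and $d_S(v')\le6L^3\Delta/e$. By (8), $p=Wv'$ satisfies (11).

Now put $s=e/(49L^2)$. By (11),
$$\|w+s(p-w)-a\|^2\le\|w-a\|^2-se.$$
Apply Lemma 3.6(i) on $[w,p]$ with $\zeta=se/6$. We obtain $w'\in C$ with
$$\|w'-a\|^2\le\|w-a\|^2-se/2,\qquad d_S(w')\le Q_1\xi^{-6}\Delta,$$
where $Q_1\geq 1$ depends only on $L$.

Start at $w=b$ and repeat. The process stops after at most $2/(se)=Q_2\xi^{-4}$ steps, where $Q_2$ depends only on $L$. Choose $Q$ so that $(Q_1\xi^{-6})^{Q_2\xi^{-4}}\le\exp(Q\xi^{-5})$ for all $\xi\in(0,1]$. □

From now on $M_j=2^{2^j}$, so that $M_{j+1}=M_j^2$. The next lemma makes a single residual extremely small at little cost in distance.

**Lemma 3.8.** *For each $\Lambda>1$ there is $B=B(L,\Lambda)$ with the following property. If $S\in\mathcal S$, $r>0$ and $\|S^kx-x\|\le r$ for $k\le M_j$, then some $z\in C$ satisfies*
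$$\|z-x\|\le B\Lambda^jr,\qquad d_S(z)\le B\Lambda^jr/M_j.$$

*Proof.* Set
$$\xi=\min\Big\{\frac16,\frac{\Lambda-1}2\Big\},\qquad D=\frac{L^2\exp(2Q\xi^{-5})}\xi,\qquad B=\max\Big\{4D,\frac Q{\xi^2}\Big\}.$$
Let $R_i=B\Lambda^ir$ and $e_i=\max\{1/(2DM_i),1/M_j\}$. For $0\le i\le j$ we construct $z_i$ with $\|z_i-x\|\le R_i$ and $d_S(z_i)\le e_iR_i$, beginning with $z_0=x$.

If $e_i=1/M_j$, take $z_{i+1}=z_i$. Otherwise apply Lemma 3.7 with $V=S$, $a=x$, $b=z_i$, $R=R_i$ and $M=M_j$. Then apply Lemma 3.6(ii) to the resulting point with $\zeta=\xi R_i$. This gives $z_{i+1}$ with $\|z_{i+1}-x\|\le(1+2\xi)R_i\le R_{i+1}$ and
$$\frac{d_S(z_{i+1})}{R_i}\le De_i^2+\frac{3\xi}{M_j}\le\frac1{4DM_{i+1}}+\frac1{2M_j}\le e_{i+1}.$$
Since $e_j=1/M_j$, the point $z_j$ is as required. □

Say that $\mathcal P(y,R,j)$ holds if for every $S\in\mathcal S$ there is $z\in C$ with $\|z-y\|\le R$ and $d_S(z)\le R/M_j$.

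**Lemma 3.9.** *There are an absolute constant $\varepsilon\in(0,1/8)$ and an integer $j_0=j_0(L)\ge3$ with the following property. If $j\ge j_0$, $y\in C$ and $\mathcal P(y,R,j)$ holds, then $\mathcal P(y',(1-2\varepsilon)R,j-3)$ holds for some $y'\in C$ with $\|y'-y\|\le R$.*

*Proof.* Normalize $y=0$ and $R=1$. The constant $\varepsilon$ is fixed at the end of the proof, and $j$ is taken large in terms of $\varepsilon$ and $L$. Call $z\in C$ *$S$-good* if $d_S(z)\le1/(2M_{j-3})$, and let
$$Z_S=\{z\in C:d_S(z)\le1/M_{j-2}\}.$$
By Lemma 3.6(i), each point of a segment of length at most $5$ with endpoints in $Z_S$ lies within $\varepsilon$ of an $S$-good point.

*Claim.* Let $S_1,S_2\in\mathcal S$ and $S_3=S_1S_2$. Let $V,S$ be two of these operators, with different indices. If $\|a-b\|\le2$ and $d_V(a),d_S(b)\le1/M_j$, then there is $w\in C$ with
$$\|w-a\|\le2,\qquad\langle a-w,b-w\rangle\le\varepsilon,\qquad\operatorname{dist}(w,Z_{S_l})<\varepsilon\quad(l=1,2,3).$$

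To prove the claim, use Lemma 3.7 with $R=2$, $\xi=2^{-j/6}$ and $M=M_{j-2}=M_j^{1/4}$. It applies for large $j$, because $\|V^ka-a\|\le LM_j^{-3/4}$ by (8). For large $j$ we also have $4\xi\le\varepsilon$ and $\exp(Q\xi^{-5})\le M_j^{1/2}$. Thus, for $k\le M$,
$$\|V^kw-w\|\le2\xi,\qquad\|S^kw-w\|\le LM_j^{-1/4}\le2\xi.$$
Now $\|S_3^kw-S_1^kw\|\le L\|S_2^kw-w\|$, and the same holds with $S_1,S_2$ exchanged. Hence $\|S_l^kw-w\|\le4L\xi$ for all three $l$. Lemma 3.8 with $\Lambda=2^{1/12}$ and index $j-2$ gives a point of $Z_{S_l}$ within $4LB2^{-j/12}<\varepsilon$ of $w$. This proves the claim.

If every $S$ has an $S$-good point of norm at most $1-2\varepsilon$, take $y'=0$. Otherwise fix $S_1$ with no such point, and choose $a$ with $\|a\|\le1$ and $d_{S_1}(a)\le1/M_j$. We show that $y'=a$ works.

Suppose not. Then some $S_2$ has no $S_2$-good point within $1-2\varepsilon$ of $a$. Put $S_3=S_1S_2$, and choose $b,c$ of norm at most $1$ with $d_{S_2}(b),d_{S_3}(c)\le1/M_j$. Apply the claim to $(a,b)$, $(a,c)$ and $(b,c)$, obtaining $w_1,w_2,w_3$. Put $p_i=w_i-a$, so that $\|p_1\|,\|p_2\|\le2$ and $\|p_3\|\le4$.

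Each point of $[a,w_i]$ is within $2\varepsilon$ of an $S_1$-good point. Each point of $[w_1,w_2]$ is within $2\varepsilon$ of an $S_2$-good point. Therefore, for $s\in[0,1]$,
$$\|a+sp_i\|^2\ge1-8\varepsilon,\qquad\|sp_1+(1-s)p_2\|^2\ge1-8\varepsilon.\tag{12}$$
Taking $s=\sqrt\varepsilon$ in the first inequality gives $\langle p_i,a\rangle\ge-12\sqrt\varepsilon$.

The claim gives $\|p_1\|^2\le\langle p_1,b-a\rangle+\varepsilon$, whence
$$\|p_1-b\|^2+2\langle p_1,a\rangle\le1-\|p_1\|^2+2\varepsilon\le10\varepsilon.$$
So $\langle p_1,a\rangle\le5\varepsilon$ and $\|p_1-b\|=O(\varepsilon^{1/4})$. Likewise $\|p_2-c\|=O(\varepsilon^{1/4})$. All implied constants are absolute.

By (12), $\|b+c\|/2\ge1-O(\varepsilon^{1/4})$. The parallelogram law then gives $\|b-c\|=O(\varepsilon^{1/8})$. Since
$$\Big\|w_3-\frac{b+c}2\Big\|^2=\langle b-w_3,c-w_3\rangle+\frac{\|b-c\|^2}4,$$
it follows that $\|w_3-p_1\|=O(\varepsilon^{1/8})$. Finally,
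$$-12\sqrt\varepsilon\le\langle p_3,a\rangle=\langle w_3-p_1,a\rangle+\langle p_1,a\rangle-\|a\|^2\le-1+O(\varepsilon^{1/8}).$$
This is false for a sufficiently small absolute constant $\varepsilon$. □

The next theorem is independent of the standing assumptions of this section. In particular, it does not presuppose a fixed point.

**Theorem 3.10.** *For every $L\ge1$ there are $K=K(L)\ge1$ and $\varepsilon_0=\varepsilon_0(L)>0$ with the following property. Let $T:C\to C$ be uniformly $L$-Lipschitzian and satisfy (3) with $\tau_n\le1+\varepsilon_0$ for all large $n$. If $x\in C$ and $r(x):=\sup_n\|T^nx-x\|$ is finite, then $T$ has a fixed point $p$ with*
$$\|x-p\|\le K\,r(x).$$
*In particular, this holds for every uniformly $L$-Lipschitzian asymptotically pseudocontractive operator.*

*Proof.* First consider a semigroup $\mathcal S$ as above, with $\sup_Sd_S(x)\le r$ and $r>0$. Fix $\Lambda>1$ with $\Lambda^3(1-2\varepsilon)<1$. By Lemma 3.8, $\mathcal P(x,R,j_0+3m)$ holds with $R=B\Lambda^{j_0+3m}r$. Applying Lemma 3.9 $m$ times, we reach a point $y$ with $\|y-x\|\le R/(2\varepsilon)$ for which $\mathcal P(y,(1-2\varepsilon)^mR,j_0)$ holds. Each $d_S$ is $2L$-Lipschitz, so
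$$\sup_Sd_S(y)\le3LB\Lambda^{j_0}\big(\Lambda^3(1-2\varepsilon)\big)^mr.$$
Choose $m=m(L)$ so that the right side is at most $r/2$. Then $\|y-x\|\le K_0r$, where $K_0$ depends only on $L$. Repeating this step produces a Cauchy sequence. Its limit is a common fixed point of $\mathcal S$ within $2K_0r$ of $x$.

We now return to $T$. We claim that, for small $\varepsilon_0(L)$, each $x$ with $0<r(x)<\infty$ admits $y\in C$ with
$$\|y-x\|\le(2K_0+1)r(x),\qquad r(y)\le r(x)/2.\tag{13}$$
Otherwise there are counterexamples $(H_k,C_k,T_k)$, normalized so that $x=0$ and $r(0)=1$, in which $\tau_n\le1+1/k$ for $n\ge N_k$.

Form the Hilbert ultraproduct of the spaces $H_k$ along a free ultrafilter [8]. The classes of bounded sequences $y_k\in C_k$ form a convex set $\mathbf C$. It is closed, being the fixed point set of $[y_k]\mapsto[proj_{C_k}y_k]$. The maps
$$[y_k]\mapsto[T_k^{n_k}y_k],\qquad n_k\ge N_k,$$
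form a commutative semigroup of $L$-Lipschitz pseudocontractions of $\mathbf C$, and each moves $0$ by at most $1$. By the first part, they have a common fixed point $[y_k]$ of norm at most $2K_0$. We may assume that $\|y_k\|\le2K_0+1$ for all $k$. Since (13) fails, there are integers $m_k$ with
$$\tfrac12<\|T_k^{m_k}y_k-y_k\|\le L\|y_k-T_k^{N_k}y_k\|+\|T_k^{N_k+m_k}y_k-y_k\|.$$
The right side tends to zero along the ultrafilter, a contradiction.

Iterating (13) proves the theorem with $K=4K_0+2$. □

We can now dispense with (C4\*). We use a modulus of regularity in the sense of [2, 11]. It concerns only the two solution sets and does not involve $\tau_n$.

(R): a continuous function $\omega:[0,\infty)^2\to[0,\infty)$ is given, nondecreasing in its first variable and with $\omega(0,\cdot)=0$, such that
$$\operatorname{dist}(x,\Gamma)\le\omega\big(\max\{\operatorname{dist}(x,Fix(T)),\operatorname{dist}(x,Sol(C,\varphi))\},\|x\|\big),\quad\forall x\in C.$$

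**Remark 3.11.** Condition (R) holds in the following cases. We write $d$ for the maximum above.

(i) If one solution set contains the other, take $\omega(d,s)=d$.

(ii) If $T$ maps $Sol(C,\varphi)$ into itself, take $\omega(d,s)=(1+4LK)d$. Indeed, $x'=proj_{Sol(C,\varphi)}x$ is within $2d$ of $Fix(T)$, so $r(x')\le4Ld$. Apply Theorem 3.10 to the restriction of $T$ to $Sol(C,\varphi)$.

(iii) Suppose one set contains a point $p$ with $\|p\|\le b$, and the other contains the closed ball of radius $\delta$ about $p$. Take $\omega(d,s)=d+2d(s+b)/\delta$. Indeed, if $x'$ is the projection of $x$ onto the first set, then $(\delta x'+2dp)/(\delta+2d)\in\Gamma$.

The following method chooses among runs of Algorithm 3.1 with constant parameters. Its last step is Lepskii's balancing principle [12].

**Algorithm 3.12.** *Fix $x_1\in C$. Let $\{x_n^j\}_n$ be generated by Algorithm 3.1 with the constant parameter*
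$$\lambda_n\equiv\lambda^{(j)}=\frac{\min\{1,\mu/\|A\|^2\}}{j+1}.$$
*Enumerate all pairs of positive integers as $(j_i,m_i)$, $i\ge1$, and put $z_i=x^{j_i}_{m_i}$. Repeat for $t=1,2,\dots$*

*Step 1. For $i\le t$, compute*
$$r_{i,t}=\max_{1\le k\le t}\max\big\{\|T^kz_i-z_i\|,\ \|U^kz_i-z_i\|,\ \|x^{j_i}_{m_i+k}-z_i\|\big\}.$$

*Step 2. Put $\delta_{i,t}=r_{i,t}+\omega(Kr_{i,t},\|z_i\|)$ and*
$$R_{i,t}=\frac1i+\frac{6\ell\delta_{i,t}}\mu+4\sqrt{\frac{\|Gz_i\|\delta_{i,t}}\mu}.$$

*Step 3. Let $k(t)$ be the largest $k\le t$ such that $\|z_i-z_{i'}\|\le R_{i,t}+R_{i',t}$ for all $i,i'\le k$. Output $w_t=z_i$, where $i$ minimizes $R_{i,t}$ over $i\le k(t)$.*

Each output requires finitely many operator values and projections onto $C$. The numbers $\tau_n$ are never used.

**Theorem 3.13.** *Assume (R). However slowly $\tau_n$ tends to $1$, the sequence $\{w_t\}$ generated by Algorithm 3.12 converges strongly to $q$.*

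*Proof.* The quantities $r_{i,t},\delta_{i,t},R_{i,t}$ are nondecreasing in $t$. Denote their limits by $r_i,\delta_i,R_i\in[0,\infty]$. We first show that, for each $i$,
$$\|z_i-q\|\le R_{i,t}\quad\text{for all large }t.\tag{14}$$

This is clear if $r_i=\infty$, so assume $r_i<\infty$. Theorem 3.10 gives $\operatorname{dist}(z_i,Fix(T))\le Kr_i$. By Lemma 2.2, $g(U^kz_i)\to0$ and the weak cluster points of $\{U^kz_i\}_k$ solve (1). Hence $\operatorname{dist}(z_i,Sol(C,\varphi))\le r_i$. By (R), $\operatorname{dist}(x_n^{j_i},\Gamma)\le\delta_i$ for $n\ge m_i$, and so
$$\langle Gq,q-x_n^{j_i}\rangle\le\|Gq\|\delta_i.$$

Apply (6) with $\beta=\mu/2$ and $\lambda=\lambda^{(j_i)}$. Since $c_n\to0$, the finite number $s=\limsup_n\|x_n^{j_i}-q\|^2$ satisfies
$$(1-e^{-\mu\lambda})s\le2\lambda\|Gq\|\delta_i.$$
As $\mu\lambda\le1$, this gives $s\le4\|Gq\|\delta_i/\mu$. Put $e=\|z_i-q\|$. Using $\|Gq\|\le\|Gz_i\|+\ell e$, we obtain
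$$e\le\delta_i+2\sqrt{\frac{\|Gq\|\delta_i}\mu}\le\delta_i+2\sqrt{\frac{\|Gz_i\|\delta_i}\mu}+\frac e2+\frac{2\ell\delta_i}\mu.$$
Since $\ell\ge\mu$, it follows that $e\le R_i-1/i$. This proves (14).

Next we show that $\inf_iR_i=0$. Because $\tau_n\to1$, every constant sequence $\lambda_n\equiv\lambda^{(j)}$ satisfies (C4\*) with $b_0=0$ and $\rho=\mu/2$. Given $\varepsilon'>0$, Proposition 3.3 therefore provides $j$ such that $\|x_n^j-q\|\le\varepsilon'$ for all large $n$. Thus there are arbitrarily large $i$ with $\|z_i-q\|\le\varepsilon'$ and $r_i\le2L\varepsilon'$. The continuity of $\omega$ gives $\inf_iR_i=0$.

Finally, fix $i$. Applying (14) to $1,\dots,i$ shows that $k(t)\ge i$ for large $t$. Step 3 then gives $\|w_t-z_i\|\le2R_{i,t}$. Hence $\limsup_t\|w_t-q\|\le3R_i$, and taking the infimum over $i$ completes the proof. □

When no modulus is available, the two constraints can be placed in separate copies of $H$.

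**Corollary 3.14.** *Assume neither (R) nor any rate for $\tau_n\to1$. For $\delta>0$, apply Algorithm 3.12 on $C\times C$, with the modulus of Remark 3.11(ii), to $T\times I$, $(x,x')\mapsto(0,\varphi(x'))$, $f\times f$ and*
$$A_\delta(x,x')=\Big(Ax+\frac{x-x'}\delta,\ Ax'+\frac{x'-x}\delta\Big).$$
*Then the outputs converge strongly to a pair $(q_\delta,q'_\delta)\in Fix(T)\times Sol(C,\varphi)$ with*
$$\|q_\delta-q'_\delta\|^2\le\frac{\delta\|Gq\|^2}{2\mu}.$$
*Both $q_\delta$ and $q'_\delta$ converge strongly to $q$ as $\delta\to0$.*

*Proof.* The product data satisfy the standing assumptions, and $T\times I$ preserves $C\times Sol(C,\varphi)$. So Theorem 3.13 applies. Test the variational inequality defining its limit at $(q,q)$, and use the strong monotonicity of $G$. This gives
$$\delta^{-1}\|q_\delta-q'_\delta\|^2+\mu\|q_\delta-q\|^2+\mu\|q'_\delta-q\|^2\le\langle Gq,2q-q_\delta-q'_\delta\rangle.$$
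The stated estimate and the boundedness of the pairs follow. As $\delta\to0$, all weak cluster points of $q_\delta$ and $q'_\delta$ therefore lie in $\Gamma$. So the right side has nonpositive upper limit, which proves strong convergence. □

Taking $\varphi=0$ gives a result on fixed points alone.

**Corollary 3.15.** *Let $T:C\to C$ be a uniformly $L$-Lipschitzian asymptotically pseudocontractive operator with a bounded orbit, and let $u\in H$. Then $Fix(T)\ne\emptyset$. Algorithm 3.12 with $\varphi=0$, $A=I$, $\sigma=1$, $f\equiv u$ and $\omega(d,s)=d$ converges strongly to $proj_{Fix(T)}u$. It uses no information about $T$ other than $L$ and values of $T$.*

*Proof.* Combine Theorem 3.10, Remark 3.11(i) and Theorem 3.13. □
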